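# The trace criterion can fail for localized modal Stratonovich feedback in the Oseen–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu proposed to stabilize an Oseen–Stokes system by a Stratonovich noise that acts in an open set $\mathcal O_0$ and reads the first $N$ modes, where the first $N$ eigenvalues have positive sum. We show that this is not always possible. In every smooth bounded domain of $\mathbb R^2$ or $\mathbb R^3$ we construct $C^\infty$ coefficients and a small ball $\mathcal O_0$ for which $N=2$ and every linear controller of this kind leaves the system exponentially unstable, whatever the gains and the number of Brownian motions. The obstruction is that two adjoint eigenfunctions coincide on $\mathcal O_0$. Conversely, if the localized Gram matrix of the adjoint modes has rank at least two, every almost sure decay rate below the mean of the $N$ eigenvalues is attained. The counterexample is not a linearized Navier–Stokes system. However, we also construct smooth steady Navier–Stokes flows in a disc for which arbitrarily many unstable eigenfunctions coincide on a given concentric disc.

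## 1. Introduction and statement of the problem

Let $\mathcal O\subset\mathbb R^d$, $d=2,3$, be a smooth bounded connected open set, let $\mathcal O_0\subset\mathcal O$ be open and nonempty, and let $f,g\in C^2(\overline{\mathcal O};\mathbb R^d)$. We study the controlled Oseen–Stokes system

$$
\begin{aligned}
&dX+\big(-\nu\Delta X+(f\cdot\nabla)X+(X\cdot\nabla)g\big)dt=\nabla p\,dt+\mathbf 1_{\mathcal O_0}\sum_{k=1}^M R_k(X)\circ d\beta_k,\\
&\nabla\cdot X=0,\qquad X|_{\partial\mathcal O}=0,\qquad X(0)=x .
\end{aligned}\tag{1}
$$

The $\beta_k$ are independent Brownian motions and the $R_k$ are real bounded linear operators. The choice $f=g=X_e$ gives the linearization of the Navier–Stokes equations at a steady state $X_e$.

Arnold, Crauel and Wihstutz [1] proved that a finite-dimensional system $\dot y+Ay=0$ can be stabilized by linear Stratonovich noise exactly when $\operatorname{tr}A>0$. Caraballo and Robinson [7] applied this to parabolic equations. Barbu [3], following his work on Itô noise [5], gave a localized version for (1). He takes the first $N$ eigenvalues of the Oseen–Stokes operator, with $N$ minimal such that their sum is positive, and assumes that they are semisimple. His controller reads these $N$ modes and reproduces the noise of [1] on them. To do so it inverts the Gram matrix

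$$
\Gamma=\Big(\int_{\mathcal O_0}\varphi_i^*\cdot\overline{\varphi_j^*}\,d\xi\Big)_{i,j=1}^N \tag{2}
$$

of the adjoint eigenfunctions. The invertibility of $\Gamma$ is attributed to unique continuation, with a reference to [4]. As recounted in [2, Section 1], the same linear independence on subdomains is used in the deterministic constructions of [6, 10]. It was known to fail for boundary observations, but was regarded as valid for internal ones.

Our aim is to find out when the trace criterion survives localization. We prove three things.

* The criterion can fail for smooth $f,g$ and a small ball $\mathcal O_0$. In our example $N=2$, $\Gamma$ has rank one, and no linear Stratonovich controller reading the two modes is stabilizing (Theorem 1).
* The criterion holds whenever $\operatorname{rank}\Gamma\ge2$, without invertibility or semisimplicity (Theorem 2). By the example, this rank condition cannot be lowered.
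* For smooth steady Navier–Stokes flows in a disc, the kernel of $\Gamma$ can have arbitrarily large dimension, even when $\mathcal O_0$ is almost the whole disc (Theorem 4).

The pressure is what makes such examples possible. For a scalar equation, a relation $\sum c_j\varphi_j^*=0$ on $\mathcal O_0$ gives $\sum c_j\overline{\lambda_j}\varphi_j^*=0$ there, and one reduces to a single eigenvalue. For (1), the second sum is only known to be a gradient on $\mathcal O_0$. Unique continuation for a single eigenfunction [9, 15] remains true, and so do the deterministic stabilization theorems that need nothing more [2, 14].

As for methods, noise entering through one channel was studied by Kao and Wihstutz [12] for systems in companion form. The Lyapunov exponent in Lemma 3 below has an expression in special functions [8]; what we need, and prove, is a lower bound uniform in the noise. The construction in Theorem 1 uses a Newton iteration on shrinking domains, as in KAM theory. Theorem 4 uses the Lie saturation method of Jurdjevic and Kupka [11].

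## 2. The limits of modal noise feedback

Let $H$ be the closure in $(L^2(\mathcal O))^d$ of the divergence-free test fields, with norm $|\cdot|$, and let $P$ be the Leray projector. Set

$$
\mathcal Ay=P\big(-\nu\Delta y+(f\cdot\nabla)y+(y\cdot\nabla)g\big),\qquad D(\mathcal A)=H\cap(H^2\cap H_0^1)^d .
$$

List the eigenvalues $\lambda_j$ by increasing real part, with algebraic multiplicity. Fix $N$ with $\operatorname{Re}\lambda_N<\operatorname{Re}\lambda_{N+1}$ and put

$$
\lambda_{\rm av}=(\lambda_1+\dots+\lambda_N)/N .
$$

Let $P_N$ be the spectral projector of these eigenvalues, $\mathcal X_u=P_NH$ and $A_u=\mathcal A|_{\mathcal X_u}$. In (2), the $\varphi_j^*$ are a basis of the corresponding generalized eigenfunctions of $\mathcal A^*$.

We call a controller *modal* if $R_k=R_kP_N$ for all $k$. The controller of [3, Theorem 1] reads the state in this way. For a modal controller, $y=P_NX$ solves

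$$
dy+A_uy\,dt=\sum_{k=1}^MC_ky\circ d\beta_k . \tag{3}
$$

The $C_k$ that can occur are exactly the linear maps from $\mathcal X_u$ into

$$
\Sigma=P_NP\big(\mathbf 1_{\mathcal O_0}(L^2(\mathcal O))^d\big).
$$

The annihilator of $\Sigma$ consists of the combinations of the $\varphi_j^*$ that vanish on $\mathcal O_0$. Hence $\dim\Sigma=\operatorname{rank}\Gamma$.

Let $\gamma_*$ be the supremum of the real $\gamma$ for which some modal controller, with any $M$, gives

$$
e^{\gamma t}|X(t)|\to0\quad\text{a.s., for every }x\in H .
$$

Theorem 1 is our main result.

**Theorem 1.** *Let $\mathcal O$ and $\nu>0$ be given, and let $U\subset\mathcal O$ be open and nonempty. There are a ball $\mathcal O_0\subset U$ and $g\in C^\infty(\overline{\mathcal O};\mathbb R^d)$ such that, with $f=0$:*

1. *$\lambda_1,\lambda_2$ are real and algebraically simple, $\lambda_1<0<\lambda_1+\lambda_2$, and $\lambda_2<\operatorname{Re}\lambda_3$;*
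2. *after normalization, $\varphi_1^*=\varphi_2^*$ on $\mathcal O_0$;*
3. *for $N=2$ one has $\gamma_*<0$.*

By (1) of the theorem, the hypotheses of [3, Theorem 1] hold with $N=2$. By (2), the controller defined there does not exist. By (3), no other modal controller can replace it. The last assertion will follow from part (c) of the next result.

**Theorem 2.**

(a) *One always has $\gamma_*\le\lambda_{\rm av}$.*

(b) *If $\operatorname{rank}\Gamma\ge2$, then $\gamma_*=\lambda_{\rm av}$.*

(c) *There is an absolute constant $c_0\in(0,\frac12]$ such that, if $N=2$, $\operatorname{rank}\Gamma=1$ and $\lambda_1<\lambda_2$ are real, then*
$$\gamma_*\le\lambda_{\rm av}-c_0(\lambda_2-\lambda_1).$$

### 2.1. The proof of Theorem 1

Far from the support of $g$, an unstable eigenfunction is nearly a potential flow. We first arrange that two such flows nearly agree on a distant ball, and then remove the error by an iteration.

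Until Step 5 we take $\nu=1$. Write $(\nabla z)^Tg=\sum_ig_i\nabla z^{(i)}$, where $z^{(i)}$ are the components of $z$. For $f=0$, integration by parts gives

$$
\mathcal A_g^*z=P\big(-\Delta z-(\nabla z)^Tg\big).
$$

If $g=\nabla\phi$, this operator is self-adjoint, with form $\int|\nabla z|^2+D^2\phi\,z\cdot z$.

**Step 1. A self-adjoint model.** *There is $\phi\in C_c^\infty(\mathbb R^d)$ such that the two lowest spectral points of $\mathcal A_{\nabla\phi}$ on $\mathbb R^d$ are simple eigenvalues $\mu_1<\mu_2<0$, and the $2d$ derivatives $\partial_i\psi_j$ of their normalized eigenfunctions are linearly independent.*

The Dirichlet–Stokes eigenvalues of the unit ball $B$ are squared zeros of Bessel functions: of $J_{m+1}$, $m\ge0$, if $d=2$, and of $J_{l+1/2}$, $J_{l+3/2}$, $l\ge1$, if $d=3$. Extend the eigenfunctions by zero and take Fourier transforms.

* For $d=2$, the first eigenspace is spanned by a field $w_1(|k|)k^\perp$, and the second consists of the fields $w_2(|k|)(a\cdot k)k^\perp$, $a\in\mathbb R^2$.
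* For $d=3$, the first eigenspace consists of the fields $w(|k|)\,k\times a$, $a\in\mathbb R^3$.

Let $M_0=\operatorname{diag}(1,\dots,d)$. On the multiple eigenspace, angular integration gives $\int M_0z\cdot z=c|a|^2-c'M_0a\cdot a$ with $c'>0$. So, after adding $\eta\int M_0z\cdot z$ to the Stokes form with $\eta>0$ small, the two lowest eigenvalues are simple. Their eigenfunctions are $H^1$-close to two of the fields just listed.

For these two fields, a relation $(c_1\cdot k)\hat\psi_1+(c_2\cdot k)\hat\psi_2=0$ forces $c_1=c_2=0$. For $d=2$ this follows from parity. For $d=3$ the relation says that $(c_1\cdot k)a_1+(c_2\cdot k)a_2$ is parallel to $k$, so this vector vanishes when $k\notin\operatorname{span}(a_1,a_2)$. The independence of the derivatives persists under small $H^1$ perturbations.

Now take a radial function $\chi$ with $\nabla\chi=b(|\xi|)\xi$. Here $b$ is smooth and nondecreasing, vanishes exactly on $[0,1]$, and equals $1$ on $[2,\infty)$. Then $D^2\chi\ge bI$. Choose $\phi_1\in C_c^\infty$ equal to $\frac12M_0\xi\cdot\xi$ on $B$, and set

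$$
\phi=T\big(\chi-\tfrac12|\xi|^2-\text{const}\big)+\eta\phi_1\in C_c^\infty .
$$

As $T\to\infty$, the form of $\mathcal A_{\nabla\phi}+T$ increases to the perturbed Stokes form on $B$. Sequences of bounded norm and energy are precompact in $L^2(\mathbb R^d)$, with limits in $H_0^1(B)^d$. By min–max, the low eigenvalues converge, and the first two eigenfunctions converge in $H^1$. A large $T$ proves the claim.

**Step 2. Uniform perturbation bounds.** Assume $0\in U$, and set $\mathcal O_L=L\mathcal O$ and $\mathcal O_\infty=\mathbb R^d$. Let $\mu_3\le0$ be the third min–max value on $\mathbb R^d$, and let $3\delta=\min(\mu_2-\mu_1,\mu_3-\mu_2)$.

Divergence-free test fields are dense among the divergence-free fields of $H^1(\mathbb R^d)^d$. Hence, as $L\to\infty$, the first three min–max values on $\mathcal O_L$ tend to $\mu_1,\mu_2,\mu_3$. The normalized eigenfunctions $\psi_j^L$, $j=1,2$, tend to $\psi_j$ in $H^1$.

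The operator $\mathcal A_g^*-\mathcal A_{\nabla\phi}$ maps $H^1$ to $L^2$ with norm at most $\|g-\nabla\phi\|_\infty$. A Neumann series for the resolvent therefore gives $\varepsilon_*,C,L_0$ such that the following holds for all $L\in[L_0,\infty]$ and all real $g$ with $\|g-\nabla\phi\|_\infty\le2\varepsilon_*$.

* The spectrum of $\mathcal A_g^*$ in $\{\operatorname{Re}\lambda\le\mu_2+\delta\}$ consists of two simple real eigenvalues $\lambda_j$, with $|\lambda_j-\mu_j|<\delta$.
* The eigenfunctions $z_j$ with $\langle z_j,\psi_j^L\rangle=1$ depend smoothly on $g$, and $\|z_j\|_{H^1}\le C$.
* The spectral projector $\Pi_g$ of $\lambda_2$ satisfies

$$
|(I-\Pi_g)z|\le C|(\mathcal A_g^*-\lambda)z|\qquad\text{for }|\lambda-\mu_2|\le\delta. \tag{4}
$$

For (4), apply the maximum principle to the reduced resolvent in the disc $|\lambda-\mu_2|\le\delta$.

**Step 3. Approximate coincidence.** *There is an invertible matrix $S$ with the following property. For each $\varepsilon>0$ there are a point $\xi_0$ and $g_0\in C_c^\infty$, with $\|g_0-\nabla\phi\|_\infty\le\varepsilon_*$ and $g_0=0$ on $B_3$, such that for all large $L$ suitably normalized eigenfunctions on $\mathcal O_L$ satisfy*

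$$
\|\nabla z_1-S\|_{L^\infty(B_2)}+\|z_2-z_1\|_{L^2(B_2)}<\varepsilon . \tag{5}
$$

Here and below, $B_r=B(\xi_0,r)$.

We first work on $\mathbb R^d$. By Step 1 there are test fields $G_1,\dots,G_{2d}$ for which the matrix $(\int\partial_i\psi_j\cdot G_l)$ is invertible. For $g=\nabla\phi+\sum a_lG_l$, put

$$
F_j=|\lambda_j|^{-1}\int(\nabla z_j)^Tg\,d\xi\in\mathbb R^d .
$$

The term $\nabla\phi$ contributes nothing, because $\nabla\cdot z_j=0$. Thus $a\mapsto(F_1,F_2)$ vanishes at $0$ and is a local diffeomorphism there. Fix a small $F\ne0$, prescribe $F_1=F$, and let $F_2$ vary in the ball $|F_2-F|\le|F|/2$.

Let $E$ be the fundamental solution of $-\Delta$, and let $K=D^2E$. We have

$$
z_j=(|\lambda_j|-\Delta)^{-1}P\big((\nabla z_j)^Tg\big).
$$

Away from the origin, the kernel of $(|\lambda_j|-\Delta)^{-1}P$ is $K/|\lambda_j|$ plus exponentially decaying terms. Consequently, uniformly in $F_2$,

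$$
z_j=KF_j+O(|\xi|^{-d-1}),\qquad\nabla z_j=\nabla(KF_j)+O(|\xi|^{-d-2}).
$$

Put $e=F/|F|$ and $\xi_0=Re$. The matrix $K(e)$ is a nonzero multiple of $d\,e\otimes e-I$, so it is invertible. The equation $z_2(\xi_0)=z_1(\xi_0)$ therefore has the form $F_2=F+O(1/R)$, with a remainder continuous in $F_2$. For large $R$ it has a solution, by Brouwer's theorem.

For this solution, $\nabla(z_2-z_1)=O(R^{-d-2})$ on $B_2$, and hence $z_2-z_1=O(R^{-d-2})$ there. By homogeneity of $K$,

$$
\nabla z_1=-d|F|R^{-d-1}K(e)+O(R^{-d-2})\quad\text{on }B_2 .
$$

Multiplying both fields by $R^{d+1}/(d|F|)$ gives (5) on $\mathbb R^d$, with $S=-K(e)$, once $R$ is large.

Keep $R$ and $g_0=g$ fixed, and let $L\to\infty$. By Step 2, every weak $H^1$ limit of the eigenfunctions on $\mathcal O_L$ is the whole-space eigenfunction with the same normalization. On $B_3$ these fields solve $\Delta(\Delta+\lambda_j)z_j=0$, so they converge in $C^1(\overline{B_2})$. This proves (5).

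We fix $L<\infty$ so large that, in addition, $B_3\subset LU$.

**Step 4. Exact coincidence.** Let $r_n=1+2^{-n}$. Fix $\vartheta>0$ such that all matrices within $2\vartheta$ of $S$ have uniformly bounded inverses. At stage $n$ we have a smooth $g_n$ and eigenfunctions $z_1,z_2$ of $\mathcal A_{g_n}^*$ with

$$
\|g_n-\nabla\phi\|_\infty\le2\varepsilon_*,\qquad g_n=0\ \text{ and }\ |\nabla z_1-S|\le\vartheta\ \text{ on }B_{r_n}. \tag{6}
$$

Put $u=z_2-z_1$ and $\varepsilon_n=\|u\|_{L^2(B_{r_n})}$. We write $a\lesssim b$ for $a\le C2^{Cn}b$, where $C$ may depend on the order of a norm but not on $n$, $L$ or $\varepsilon$.

On $B_{r_n}$, the field $(\Delta+\lambda_j)z_j$ is the gradient of a harmonic function. Hence

$$
(\Delta+\lambda_1)(\Delta+\lambda_2)u=\nabla\pi,\qquad\Delta\pi=0,\qquad\pi(\xi_0)=0 .
$$

Let $r'=(r_n+r_{n+1})/2$. Interior elliptic estimates give, in every norm $C^k(B_{r'})$,

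$$
\|u\|+\|\pi\|\lesssim\varepsilon_n,\qquad\|\nabla z_1\|\lesssim1 .
$$

Take $\theta\in C_c^\infty(B_{r'})$ equal to $1$ on $B_{r_{n+1}}$, with $\|\theta\|_{C^k}\lesssim1$. The Poincaré homotopy formula gives an antisymmetric matrix field $\mathcal U$ with $\operatorname{div}\mathcal U=u$ and $\|\mathcal U\|_{C^k(B_{r'})}\lesssim\varepsilon_n$. The field $w=\operatorname{div}(\theta\,\mathcal U)$ is divergence free and equals $u$ on $B_{r_{n+1}}$. Define

$$
\tilde z_1=z_1+\frac{(\Delta+\lambda_2)w}{\lambda_2-\lambda_1},\qquad
\tilde z_2=z_2+\frac{(\Delta+\lambda_1)w}{\lambda_2-\lambda_1},\qquad
\Phi=\frac{\nabla(\theta\pi)-(\Delta+\lambda_1)(\Delta+\lambda_2)w}{\lambda_2-\lambda_1}.
$$

Both $\tilde z_2-\tilde z_1=u-w$ and $\Phi$ vanish on $B_{r_{n+1}}$, and $\Phi$ is supported in $B_{r'}$.

As long as $\varepsilon_n\le1$ and $|\nabla\tilde z_1-S|\le2\vartheta$ on $B_{r'}$, we can solve $(\nabla\tilde z_1)^Th=\Phi$ pointwise there and extend $h$ by zero. Set $g_{n+1}=g_n+h$. Then $g_{n+1}=0$ on $B_{r_{n+1}}$, and

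$$
\|h\|_{C^k}+\|\tilde z_j-z_j\|_{C^k}\lesssim\varepsilon_n . \tag{7}
$$

Since $g_n$ vanishes on the support of $w$,

$$
(\mathcal A_{g_{n+1}}^*-\lambda_j)\tilde z_j=P\big(\Phi-(\nabla\tilde z_j)^Th\big).
$$

For $j=1$ the right side is zero. For $j=2$ it is $-P((\nabla(u-w))^Th)$, whose norm is $\lesssim\varepsilon_n^2$. We take $\tilde z_1$ and $\Pi_{g_{n+1}}\tilde z_2$ as the new eigenfunctions. By (4),

$$
\varepsilon_{n+1}\le|(I-\Pi_{g_{n+1}})\tilde z_2|\le C2^{Cn}\varepsilon_n^2 .
$$

It follows that $\varepsilon_n\le(C'\varepsilon)^{2^n}$. For small $\varepsilon$, the sum of the increments (7) in $C^1$ is thus $O(\varepsilon)$. So (6) and the conditions needed to define $h$ hold at every stage, by induction.

By (7), $g_n$ converges in every $C^k$ to a smooth field $g$. The eigenfunctions converge in $H$ to elements $z_1,z_2$ of the two eigenspaces of $\mathcal A_g^*$, and $z_1=z_2$ on $B_1$. They are nonzero, because $|\nabla z_1-S|\le\vartheta$ there.

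**Step 5. Scaling.** On $\mathcal O$, with viscosity $\nu$, use the coefficient $\nu Lg(L\xi)+\kappa\xi$, and let $\mathcal O_0=L^{-1}B_1$. Each eigenvalue $\lambda$ becomes $\nu L^2\lambda+\kappa$, and the eigenfunctions are only rescaled. Choose $\kappa$ so that

$$
0<\lambda_{\rm av}<c_0(\lambda_2-\lambda_1).
$$

The first two assertions of the theorem now hold, and Theorem 2(c) gives $\gamma_*<0$. ∎

### 2.2. The proof of Theorem 2

We use the following unique continuation theorem [9, 15]. If $z\in H^2_{\rm loc}$ is divergence free and satisfies $|-\nu\Delta z+\nabla q|\le C(|z|+|\nabla z|)$ in a connected open set, and $z$ vanishes on a nonempty open subset, then $z\equiv0$.

It shows that no eigenvector of $A_u^*$ annihilates $\Sigma$. By the Hautus test, the pair $(A_u,\Sigma)$ is controllable.

**(a)** The fundamental matrix $Y$ of (3) satisfies

$$
\|Y(t)\|^N\ge\det Y(t)=\exp\Big(-N\lambda_{\rm av}t+\sum_k\beta_k(t)\operatorname{tr}C_k\Big).
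$$

Since $\beta_k(t)/t\to0$, we get $\gamma_*\le\lambda_{\rm av}$.

**(b)** We combine the fast rotations of [1] with a choice of complement familiar from sliding mode control. Let $n_0=\dim\Sigma\ge2$, and write $A_u$ in blocks for a splitting $\Sigma\oplus\mathcal Z$. The pair $(A_{22},A_{21})$ is controllable by the Hautus test. So there is $K:\mathcal Z\to\Sigma$ such that $A_{22}+A_{21}K$ has $\lambda_{\rm av}$ as its only eigenvalue.

Replace $\mathcal Z$ by the graph of $K$. Then $A_{22}$ itself has this property, and consequently $\operatorname{tr}A_{11}=n_0\lambda_{\rm av}$. If $n_0=N$, there is no second block.

In adapted coordinates, with $E_{ij}$ the matrix units, take

$$
C_k=\sigma J_k,\qquad J_k=E_{k,k+1}-E_{k+1,k},\qquad 1\le k<n_0 .
$$

The matrix $Q=\mathbb E[yy^T]$ solves $Q'=(\mathcal L_0+\sigma^2\mathcal L_1)Q$, where

$$
\mathcal L_0Q=-A_uQ-QA_u^T,\qquad\mathcal L_1Q=\tfrac12\sum_k[J_k,[J_k,Q]] .
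$$

On symmetric matrices, $\mathcal L_1$ is symmetric and nonpositive. Because $n_0\ge2$, its kernel is $\{cI_{n_0}\oplus Q_2\}$. The compression of $\mathcal L_0$ to this kernel is

$$
(c,Q_2)\mapsto(-2\lambda_{\rm av}c,\ -A_{22}Q_2-Q_2A_{22}^T),
$$

whose only eigenvalue is $-2\lambda_{\rm av}$. By first-order perturbation theory [13, Chapter II], the spectral abscissa of $\mathcal L_0+\sigma^2\mathcal L_1$ tends to $-2\lambda_{\rm av}$ as $\sigma\to\infty$. Given $\gamma<\lambda_{\rm av}$, we thus obtain $\mathbb E|y(t)|^2\le Ce^{-2\gamma t}|x|^2$ for large $\sigma$.

In Itô form, the equation for $(I-P_N)X$ has forcing and noise terms that are bounded linear functions of $y$. Since $\gamma<\operatorname{Re}\lambda_{N+1}$, variation of constants gives $\mathbb E|X(t)|^2\le Ce^{-2\gamma t}|x|^2$. The energy and Burkholder inequalities give $\mathbb E\sup_{[n,n+1]}|X|^2\le C\,\mathbb E|X(n)|^2$. By Borel–Cantelli, every rate below $\gamma$ holds almost surely.

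**(c)** By controllability, we can normalize the eigenbasis so that $\Sigma=\mathbb R(1,1)$. Put

$$
x=e^{\lambda_{\rm av}t}(y_1-y_2),\qquad v=e^{\lambda_{\rm av}t}(y_1+y_2),
$$

and rescale time by the factor $(\lambda_2-\lambda_1)/2$. Then (3) becomes

$$
dx=v\,dt,\qquad dv=x\,dt+\sum_k(\alpha_kx+\sigma_kv)\circ d\beta_k . \tag{8}
$$

So (c) follows from the next lemma, with $c_0=\frac12\min(c_1,1)$. ∎

**Lemma 3.** *There is an absolute constant $c_1>0$ such that the top Lyapunov exponent $\Lambda$ of (8) satisfies $\Lambda\ge c_1$, for all $M$ and all real $\alpha_k,\sigma_k$.*

*Proof.* The exponent $\Lambda=\inf_nn^{-1}\mathbb E\log\|Y(n)\|$ is upper semicontinuous in the coefficients. After adding two small noises, we may therefore assume that

$$
D(s):=\sum_k(\alpha_k+\sigma_ks)^2=\frac2{\zeta_0}Q(s-p),\qquad Q(w)=w^2+\rho^2,
$$

with $\zeta_0,\rho>0$ and $p\in\mathbb R$.

*The stationary law.* The slope $s=v/x$ is a diffusion on the projective line, with generator $(1-s^2)\partial_s+\frac12(\sqrt D\,\partial_s)^2$. It spends no time at infinity, because the zeros of $x$ are isolated. The integrable solutions of the stationary Fokker–Planck equation are the multiples of

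$$
\int_{-\infty}^s\exp\Big(2\int_{s'}^s\frac{1-w^2}{D(w)}dw\Big)\frac{ds'}{\sqrt{D(s)D(s')}} .
$$

Put $a=\zeta_0(1-p^2+\rho^2)$ and $b=\zeta_0p$. Substitute $s=p+m+\ell/2$ and $s'=p+m-\ell/2$. The stationary law is then the law of $p+m+\ell/2$ under the weight $e^{-\zeta_0\ell}F\,dm\,d\ell$ on $\mathbb R\times(0,\infty)$, where

$$
F(m,\ell)=\frac1{\sqrt{Q(m+\ell/2)\,Q(m-\ell/2)}}\exp\int_{m-\ell/2}^{m+\ell/2}\frac{a-2bw}{Q(w)}\,dw .
$$

For large $|m|$ we have $F=m^{-2}-2b\ell m^{-3}+O(m^{-4})$. This expansion can be differentiated in $\ell$, and its constants grow at most polynomially in $\ell$. With $Q_0=m^2+\ell^2/4+\rho^2$, define the following functions of $\ell$, taking principal values at infinity:

$$
\Psi=\int F\,dm,\qquad I=\int mF\,dm,\qquad G=\int(Q_0F-1)\,dm .
$$

Direct differentiation gives

$$
2m\ell\,\partial_\ell F+\partial_m(Q_0F)=-2b\ell F,\qquad
2\partial_\ell(Q_0F)+\partial_m(m\ell F)=(2a+\ell-4bm)F .
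$$

Integrate both identities in $m$, and also integrate the first one multiplied by $m$. This yields

$$
I'=-b\Psi,\qquad G'=(a+\tfrac\ell2)\Psi-2bI,\qquad G=2\ell\big(a\Psi-bI-(\tfrac{\ell^2}4+\rho^2)\Psi'\big).
$$

Also $I(0)=0$. Eliminating $G$, we find

$$
\big(\ell(\ell^2+4\rho^2)\Psi'\big)'=2a(\Psi+2\ell\Psi')+(4b^2-1)\ell\Psi . \tag{9}
$$

*The exponent.* Let $\langle\cdot\rangle$ denote the stationary mean. The Itô drift of $\frac12\log(x^2+\epsilon^2v^2)$ equals $(1+\epsilon^2)s/(1+\epsilon^2s^2)$, plus a term that is uniformly bounded and tends to zero pointwise as $\epsilon\to0$. The stationary mean of this drift is at most $\Lambda$.

From $I'=-b\Psi$ we get $\mathrm{p.v.}\langle m\rangle=-b/\zeta_0=-p$. Letting $\epsilon\to0$ gives

$$
\Lambda\ge p+\mathrm{p.v.}\langle m\rangle+\tfrac12\langle\ell\rangle=\tfrac12\langle\ell\rangle . \tag{10}
$$

Keep $a,b,\rho$ fixed, let $\zeta=e^\tau$ vary, and let primes now denote $\tau$-derivatives. Set

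$$
Z=\int_0^\infty e^{-\zeta\ell}\Psi\,d\ell,\qquad V=b^2+a\zeta-\rho^2\zeta^2,\qquad\kappa=-\frac{Z'}{2Z},\qquad W=\kappa^2-\kappa'-V .
$$

The Laplace transform of (9) is $Z'''=4VZ'+2V'Z$, which is equivalent to $W'=4\kappa W$.

The quantity $2\kappa/\zeta$ is the mean of $\ell$ for the weight $e^{-\zeta\ell}\Psi$. It is positive and decreasing, so $\kappa>0$ and $\kappa'\le\kappa$. Hence $W\ge-\frac14-V>0$ for large $\tau$, and therefore $W>0$ everywhere. Since $\Psi(0)>0$, we also have $\kappa\to\frac12$ as $\tau\to\infty$. In summary,

$$
\kappa>0,\qquad\kappa'=\kappa^2-W-V\le\kappa,\qquad W>0,\qquad W'=4\kappa W . \tag{11}
$$

Let a subscript $0$ denote values at $\tau_0=\log\zeta_0$. Since $V_0=\zeta_0^2$, (10) reads $\Lambda\ge\kappa_0/\sqrt{V_0}$. It remains to prove $V_0\le C\kappa_0^2$ with an absolute $C$. This follows from two claims.

*Claim 1: $V_0\le C(\kappa_0^2+\kappa_0)$.* Fix $\chi\in C_c^\infty(0,1)$ with integral one and vanishing first and second moments. Put $\eta=e^{\tau-\tau_0}-1$ and $h=\epsilon_1/(1+\kappa_0)$, where $\epsilon_1\le1$. For $0\le\eta\le h$, (11) gives

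$$
\kappa\le2\kappa_0,\qquad1\le W/W_0\le e^{8\epsilon_1}.
$$

Integrate $V+W=\kappa^2-\kappa'$ against $h^{-1}\chi(\eta/h)\,d\eta$. The term $V$ gives $V_0$, because it is quadratic in $\eta$. The term $W$ gives a positive number if the absolute constant $\epsilon_1$ is small. After an integration by parts, the right side gives at most $C(\kappa_0^2+\kappa_0/h)$. This proves Claim 1.

*Claim 2: if $V_0>\kappa_0^2$, then $\kappa_0\ge\delta_0$ for an absolute $\delta_0>0$.* Suppose that $V_0>\kappa_0^2$ and $\kappa_0<\delta_0\le\frac1{16}$. Then $\kappa'(\tau_0)<0$. Since $\kappa\to\frac12$, the derivative $\kappa'$ has a first zero $\tau_1>\tau_0$. We use a subscript $1$ for values there. We have $\kappa_1<\kappa_0$, and concavity of $V$ in $\zeta$ gives

$$
0<W_1=\kappa_1^2-V_1<V_0-V_1\le-V'(\tau_1).
$$

Concavity also gives $-V'(\tau)\ge-e^{\tau-\tau_1}V'(\tau_1)$ for $\tau\ge\tau_1$. Thus $j=-V'/W$ satisfies

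$$
\log j(\tau)\ge\int_{\tau_1}^\tau(1-4\kappa),\qquad(W+V)'=(4\kappa-j)W . \tag{12}
$$

Let $[\tau_1,\tau_2)$ be the maximal interval on which $j>4\kappa$ and $\kappa<2$. There $W+V$ decreases strictly, so $\kappa'>\kappa^2-\kappa_1^2$ for $\tau>\tau_1$. Hence $\kappa$ increases, and $\tau_2<\infty$.

We check that $j>4\kappa$ still holds at $\tau_2$. If $\kappa(\tau_2)\le\frac18$, this is immediate from (12). Otherwise, $\kappa'\le\kappa$ shows that the time spent with $\kappa\le\frac18$ is at least $\log\frac1{8\kappa_1}$. On the remaining interval $\kappa'\ge\frac34\kappa^2$, so there $\int\kappa\le\frac43\log16$. By (12),

$$
\log j(\tau_2)\ge\tfrac12\log\frac1{8\delta_0}-\tfrac{16}3\log16>\log8
$$

if $\delta_0$ is small. Thus again $j>4\kappa$ at $\tau_2$.

By maximality, $\kappa(\tau_2)=2$. But then $\kappa'(\tau_2)\ge4-\kappa_1^2>\kappa(\tau_2)$, contradicting (11). This proves Claim 2 and the lemma. ∎

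## 3. The case of a steady Navier–Stokes flow

Theorem 1 uses the freedom to choose $f$ and $g$ independently. We now show that linear independence on subdomains also fails when $f=g=X_e$.

Let $\mathcal O$ be the unit disc, with polar coordinates $(r,\theta)$. Every field $X_e=\Omega(r)\xi^\perp$ with $\Omega\in C_c^\infty(0,1)$ is a steady Navier–Stokes flow for the smooth force $-\nu\Delta X_e$.

**Theorem 4.** *Let $\nu>0$ and $0<\rho<1$, and let $\mu_1,\dots,\mu_n$ be distinct negative numbers. There is a real $\Omega\in C_c^\infty(\rho,1)$ such that, for $f=g=\Omega(r)\xi^\perp$, each $\mu_j$ is an eigenvalue of both $\mathcal A$ and $\mathcal A^*$, with eigenfunctions that all equal $(\xi_1,-\xi_2)$ on $\mathcal O_0=\{r<\rho\}$.*

Whenever the first $N$ modes include the unstable ones, it follows that $\dim\ker\Gamma\ge n-1$. The Gram matrix of direct eigenfunctions, used for the real controller in [3, Section 3], is singular as well.

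### 3.1. The proof of Theorem 4

Let $\mathsf D(z)$ be the symmetric gradient and $\sigma=2\nu\mathsf D(z)-qI$ the stress. The equation $\mathcal A^*z=\mu_jz$ reads

$$
\operatorname{div}\sigma+2\mathsf D(z)X_e+\mu_jz=0,\qquad\nabla\cdot z=0 .
$$

Put $t=\log r$ and look for solutions of the form

$$
z=\big(x_1e_r+\tfrac i2(x_1+x_2)e_\theta\big)e^{2i\theta},\qquad
r\sigma_{r\theta}=\tfrac{i\nu}2x_3e^{2i\theta},\qquad r\sigma_{rr}=-\tfrac\nu4x_4e^{2i\theta}.
$$

With $w=2r^2\Omega/\nu$ and $l_j=\mu_jr^2/\nu$, the equations become

$$
x'=(A_j(t)+iw(t)J)x,\qquad
A_j=\begin{pmatrix}0&1&0&0\\-3&0&1&0\\-l_j&16-l_j&-1&1\\4l_j&16&-4&1\end{pmatrix},\qquad J=E_{43}-2E_{32}. \tag{13}
$$

The no-slip condition is $x_1=x_2=0$. We regard the real function $w$ as a control acting on all $n$ systems at once.

**Lemma 5.** *Let $\mathcal I$ be a nondegenerate compact interval. Every element of $\mathsf G=SL_4(\mathbb C)^n$ is the tuple of transfer matrices of (13) across $\mathcal I$ for some real $w\in C_c^\infty(\operatorname{int}\mathcal I)$.*

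*Proof.* Let $\mathfrak g$ be the Lie algebra of $\mathsf G$ and $A=(A_1,\dots,A_n)$. A single matrix is identified with the tuple of its $n$ copies. Write $\mathcal R(\mathcal I')$ for the set of attainable tuples across a subinterval $\mathcal I'$.

*Enlarging the controls.* Let $\mathcal K$ be the set of $L\in L^\infty(\mathcal I;\mathfrak g)$ whose transfer matrix across every $\mathcal I'$ lies in $\overline{\mathcal R(\mathcal I')}$. This set is closed under concatenation and under weak-$*$ limits of sequences. By fast switching, it is convex.

Let $\mathcal M$ be the set of smooth $C:\mathcal I\to\mathfrak g$ such that $A+sC\in\mathcal K$ for all real $s$. By the properties of $\mathcal K$, it is a module over the smooth real functions, and it is closed under uniform limits within smooth curves. It contains $iJ$. We use three rules.

(i) If $L(s)\in\mathcal K$ for all real $s$, and $L(s)$ is a polynomial in $s$ of odd degree $k$ with smooth coefficients, then its leading coefficient lies in $\mathcal M$. To see this, take convex combinations with $A$, giving $L(s)$ the weight $c|s|^{-k}$, and let $s\to\pm\infty$.

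(ii) If $C\in\mathcal M$ and $L\in\mathcal K$, then
$$L^s:=e^{-sC}Le^{sC}-e^{-sC}(e^{sC})'\in\mathcal K\qquad(s\in\mathbb R).$$
Indeed, if $T_L$ is the transfer matrix of $L$ across $[t_0,t_1]$, then that of $L^s$ is $e^{-sC(t_1)}T_Le^{sC(t_0)}$. The outer factors are limits of transfer matrices of $A\pm sC/\epsilon$ across intervals of length $\epsilon$.

(iii) $\mathcal M$ is closed under brackets. For $C,\tilde C\in\mathcal M$, apply (ii) to $A+\kappa\tilde C$ and then (i) in the variable $\kappa$. This gives $e^{-sC}\tilde Ce^{sC}\in\mathcal M$. Now differentiate at $s=0$.

From (13) one computes

$$
\operatorname{ad}_J^3A=-18E_{42},\qquad\operatorname{ad}_J^4A=0,\qquad\operatorname{ad}_{E_{42}}^2A=0,\qquad[J,[E_{42},A]]=E_{42}.
$$

Rules (ii) and (i) with $C=iJ$ give $iE_{42}\in\mathcal M$. With $C=iE_{42}$ they give $i[E_{42},A]\in\mathcal M$. Rule (iii) then gives $E_{42}\in\mathcal M$. So $E_{42}$ lies in the complex Lie algebra $\mathcal M_{\mathbb C}=\mathcal M\cap i\mathcal M$.

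For $C\in\mathcal M_{\mathbb C}$, the curve $A^s$ lies in $\mathcal K$ for all complex $s$ and is entire in $s$. Average it over $s=2\kappa e^{i\alpha}$, $\kappa\in\mathbb C$, with the probability density $(1+\cos\alpha)/2\pi$. The result is $A-\kappa(C'+[C,A])$. Hence $C'+[C,A]\in\mathcal M_{\mathbb C}$.

Let $T(t)$ be a fundamental matrix for $w=0$. We have shown that $T^{-1}\mathcal M_{\mathbb C}T$ is closed under differentiation. It contains the analytic curve $c(t)=T^{-1}E_{42}T$. At each point, finitely many derivatives of $c$ span $\mathfrak s=\operatorname{span}_{\mathbb C}\{c(t):t\in\mathcal I\}$. By a partition of unity, $T^{-1}\mathcal M_{\mathbb C}T$ contains all constant elements of $\mathfrak s$.

*The space $\mathfrak s$ generates $\mathfrak g$.* Let $k_j=i\sqrt{|\mu_j|/\nu}$, and let $\Delta_2$ be the Laplacian on the angular mode $2$. For $w=0$, the function $\psi=rx_1$ solves $\Delta_2(\Delta_2+k_j^2)\psi=0$. Use the basis

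$$
r^2,\quad r^{-2},\quad H^+(k_jr),\quad H^-(k_jr),
$$

where $H^\pm$ are the Hankel functions of order two.

The $j$th component of $c$ is the product of the column $T_j^{-1}e_4$ and the row $e_2^TT_j$. The row has entries $r\partial_r(\psi/r)$, with $\psi$ running through the basis. The column gives the coefficients of the Cauchy kernel of $\Delta_2(\Delta_2+k_j^2)$, which is a multiple of the difference of the Cauchy kernels of the two factors. Its entries are therefore nonzero constant multiples of

$$
r^{-3},\quad r,\quad H^-(k_jr)/r,\quad H^+(k_jr)/r .
$$

Continue analytically in $r$ to the ray on which all $k_jr$ are positive. The eight entries in the off-diagonal $2\times2$ blocks have asymptotic expansions in half-odd powers of $r$, with leading terms

$$
\text{const}\cdot r^pe^{\pm ik_jr},\qquad p\in\{\tfrac12,-\tfrac12,-\tfrac72,-\tfrac92\}.
$$

These $8n$ leading terms are distinct. The other entries have expansions in integer powers of $r$, multiplied by $1$ or $e^{\pm2ik_jr}$. By uniqueness of such expansions, no linear relation among the entries of $c$ involves an off-diagonal block.

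Thus $\mathfrak s$ contains all off-diagonal blocks in each factor, and these generate $\mathfrak g$. It follows that $\mathcal K$ contains every smooth curve in $\mathfrak g$. Since $\mathsf G$ is connected, each $\mathcal R(\mathcal I')$ is dense in $\mathsf G$.

*From density to equality.* The real span of $\{h^{-1}(iJ)h:h\in\mathsf G\}$ is an ideal with nonzero projection on each simple factor, so it is $\mathfrak g$. Finitely many elements $h$ suffice to span it.

Split $\mathcal I$ into consecutive halves $\mathcal I_1,\mathcal I_2$. By density, there is a control on $\mathcal I_1$ whose transfer matrix $T_w(t)$ passes close to each of these elements $h$. The matrices $T_w(t)^{-1}(iJ)T_w(t)$ then span $\mathfrak g$, so the endpoint map has surjective differential at this control. Hence $\mathcal R(\mathcal I_1)$ has interior points. As $\mathcal R(\mathcal I_2)$ is dense, $\mathcal R(\mathcal I_2)\mathcal R(\mathcal I_1)=\mathsf G$. ∎

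We now finish the proof of Theorem 4. In $r\le\rho$, where $X_e=0$, the potential flow

$$
z^0=\tfrac12\nabla(r^2e^{2i\theta})
$$

solves the adjoint equation for every $\mu_j$, with a pressure depending on $j$. Its conjugate $y^0$ solves the direct equation. Both have real part $(\xi_1,-\xi_2)$.

For a direct solution $y$ and an adjoint solution $z$ with the same $\mu_j$, Green's formula shows that

$$
\omega(y,z)=\oint_{|\xi|=r}\big(\sigma(y)e_r\cdot z-\sigma(z)e_r\cdot y\big)
$$

has the same value at $r=\rho$ and at $r=1$. Also $\omega(y^0,z^0)=0$, since both fields are regular in $r\le\rho$.

For each $j$, choose a two-dimensional space of Cauchy data for (13) at $r=\rho$ that contains the data of $z^0$ and is annihilated by $\omega(y^0,\cdot)$. By Lemma 5, there is one control $w$ on $[\log\rho,0]$ that carries each of these planes onto the no-slip plane at $r=1$.

For every $j$, the continuation of $z^0$ then satisfies the no-slip condition. The continuation of $y^0$ by the direct radial equation has zero pairing with all no-slip data at $r=1$. These data have arbitrary tractions, so that continuation also vanishes at $r=1$. Taking real parts proves the theorem. ∎

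**Remark 6.** If $f$ and $g$ are real analytic, elliptic regularity makes the generalized eigenfunctions analytic in $\mathcal O$, so $\Gamma$ is invertible. Thus $C^\infty$ cannot be replaced by analytic in Theorems 1 and 4.

**Remark 7.** Almost sure stabilization is recovered by reading more modes. The generalized eigenfunctions of $\mathcal A^*$ are complete by Keldysh's theorem (see [2, Remark 10]), so $\operatorname{rank}\Gamma\ge2$ for large $N$. Theorem 2(b) therefore gives a corrected form of the result of [3]: choose $N$ so that both $\lambda_1+\dots+\lambda_N>0$ and $\operatorname{rank}\Gamma\ge2$. The constant in the resulting exponential estimate is random. For the flows of Theorem 4 no enlargement is needed, since the real and imaginary parts of $z^0$ already give rank two.

## 4. Conclusions

For a localized Stratonovich controller that reads $N$ modes, the trace determines the optimal almost sure decay rate whenever the Gram matrix (2) has rank at least two. This threshold is sharp. Rank one occurs for smooth Oseen–Stokes coefficients and a small control ball in every domain. For two real modes it costs a fixed fraction of the gap $\lambda_2-\lambda_1$, and this can prevent stabilization.

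Singular Gram matrices also occur for smooth steady Navier–Stokes flows in a disc. We have not decided whether rank one, with $N\ge2$, occurs for such flows, and we have not determined the best constant $c_0$.

## References

[1] L. Arnold, H. Crauel, V. Wihstutz, Stabilization of linear systems by noise, SIAM J. Control Optim. 21 (1983) 451–461.

[2] M. Badra, T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, ESAIM Control Optim. Calc. Var. 20 (2014) 924–956; cited from arXiv:1401.7636.

[3] V. Barbu, Internal stabilization of the Oseen–Stokes equations by Stratonovich noise, arXiv:1104.4711 (2011).

[4] V. Barbu, Stabilization of Navier–Stokes Flows, Springer, 2011.

[5] V. Barbu, The internal stabilization by noise of the linearized Navier–Stokes equation, ESAIM Control Optim. Calc. Var. 17 (2011) 117–130.

[6] V. Barbu, R. Triggiani, Internal stabilization of Navier–Stokes equations with finite-dimensional controllers, Indiana Univ. Math. J. 53 (2004) 1443–1494.

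[7] T. Caraballo, J. C. Robinson, Stabilisation of linear PDEs by Stratonovich noise, Systems Control Lett. 53 (2004) 41–50.

[8] A. Comtet, J.-M. Luck, C. Texier, Y. Tourigny, The Lyapunov exponent of products of random 2×2 matrices close to the identity, J. Stat. Phys. 150 (2013) 13–65.

[9] C. Fabre, G. Lebeau, Prolongement unique des solutions de l'équation de Stokes, Comm. Partial Differential Equations 21 (1996) 573–596.

[10] A. V. Fursikov, Stabilizability of two-dimensional Navier–Stokes equations with help of a boundary feedback control, J. Math. Fluid Mech. 3 (2001) 259–301.

[11] V. Jurdjevic, I. Kupka, Control systems subordinated to a group action: accessibility, J. Differential Equations 39 (1981) 186–211.

[12] J. Kao, V. Wihstutz, Stabilization of companion form systems by mean zero noise, Stochastics Stochastics Rep. 49 (1994) 1–25.

[13] T. Kato, Perturbation Theory for Linear Operators, Springer, 1966.

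[14] I. Lasiecka, B. Priyasad, R. Triggiani, Uniform stabilization of Navier–Stokes equations in critical $L^q$-based Sobolev and Besov spaces by finite dimensional interior localized feedback controls, Appl. Math. Optim. 83 (2021); arXiv:2202.04190.

[15] C.-L. Lin, G. Uhlmann, J.-N. Wang, Optimal three-ball inequalities and quantitative uniqueness for the Stokes system, Discrete Contin. Dyn. Syst. 28 (2010) 1273–1290.
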